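# The Price of Exact Counting in Bayesian Network Learning with Small Vertex Cover

Claude

*Autonomous unpublished manuscript*

### Abstract

Bayesian structure learning calls for sampling and weighted counting of directed acyclic graphs (DAGs). For $n$-vertex DAGs whose moralized graph has a vertex cover of size $k$, maximization and exact sampling take time $(2n/k)^{O(k)}n^{O(1)}$. The known exact counting algorithm pays an additional factor of $2^{\Theta(k^2)}$ to count each DAG only once. Is this factor inherent? We show that it is for every computation that only adds and multiplies the weights. With an indegree bound $d$, where $2\le d\le k\le n/2$, the optimal number of operations is $2^{\Theta(k\log n+kd\log(2k/d))}$. For unrestricted algorithms, we rule out time $2^{O(n^{2-\epsilon})}$ unless 3-SAT on formulas of size $N$ is solvable in time $2^{O(N^{1-\epsilon/2})}$. This holds already for $k=n-3$, whereas $k\ge n-2$ admits a single-exponential algorithm. The hardness extends to bounded treewidth.

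## 1 INTRODUCTION

In score-based learning of Bayesian networks, each directed acyclic graph (DAG) has a weight that factorizes over the vertices. One may want to find the heaviest DAG, to draw a DAG with probability proportional to its weight, or to compute the total weight. Although there are $2^{\Theta(n^2)}$ DAGs on $n$ vertices, dynamic programming solves all three problems in time $2^{O(n)}$. Counting does not even need subtraction to reach this bound [Tian and He, 2009, Talvitie et al., 2019].

To keep inference tractable, Korhonen and Parviainen [2015] required the moralized graph to have a vertex cover of size $k$. They solved the maximization problem in time $(2\mathrm{e}n/k)^{2k}n^{O(1)}$. Harviainen and Koivisto [2023] obtained an exact sampler with expected running time $(4\mathrm{e}n/k)^{2k}n^{O(1)}$. Both bounds are $2^{O(n)}$ for every $k$. However, the exact counting algorithm of the latter work takes time $2^{\binom{2k}{2}}12^kn^{2k+O(1)}$. The difference arises because a DAG can have many small vertex covers. The sampler removes duplicates by rejection, while the counting algorithm lists all DAGs on a core of up to $2k$ vertices.

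In this paper, we ask whether this listing is necessary: what does it cost to count every DAG exactly once? The known hardness results do not tell. Counting is #W[1]-hard [Harviainen and Koivisto, 2023] and maximization is W[2]-hard [Grüttemeier and Komusiewicz, 2022], but both facts are consistent with counting as fast as sampling. Harviainen and Koivisto asked for a class of DAGs on which counting is much harder than maximization, and they suggested bounding the number of edges. We find that, in a quantitative sense, the vertex cover constraint is itself an example.

After the definitions in Section 2, we show in Section 3 that the constraint can detect a single conflict among about $k^2$ bits stored in the parent sets of $O(k)$ vertices. In Section 4, we use this to determine the cost of subtraction-free counting for every indegree bound $d\ge 2$, up to a constant factor in the exponent. This result is unconditional. In Section 5, we turn to unrestricted algorithms and obtain nearly the same bounds under a hypothesis on satisfiability. Section 6 discusses what remains open.

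## 2 PROBLEM FORMULATIONS

Let $G$ be a DAG on a set $V$ of $n$ vertices, and let $G_v$ be the parent set of $v$. Nonnegative local weights $f_v(S)$ define the weight $f(G)=\prod_v f_v(G_v)$. Two vertices are adjacent in the *moralized graph* $G_{\mathrm M}$ if one is a parent of the other or if they have a common child. We write $\tau(G)$ for the size of a smallest vertex cover of $G_{\mathrm M}$, and $\mathcal V_k$ for the set of DAGs with $\tau(G)\le k$.

BAYESIAN NETWORK STRUCTURE COUNTING ($\mathcal V_k$-BNSC)
*Objective:* Compute $\sum_{G\in\mathcal V_k}f(G)$.

The input lists the nonzero local weights. Unlike Harviainen and Koivisto [2023], we do not require the list to have polynomial length, but we address that case after Theorem 6.

Let $Z_{n,k,d}$ be the above sum restricted to DAGs of indegree at most $d$. A vertex and its parents form a clique in $G_{\mathrm M}$, so $d=k$ is no restriction. Throughout,

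$$q:=\sum_{i=0}^{d}\binom ki,\qquad\text{so that}\qquad \log q=\Theta\big(d\log(2k/d)\big).$$

### 2.1 MODELS OF COMPUTATION

We may view $Z_{n,k,d}$ as a polynomial in the variables $f_v(S)$. A *monotone circuit* computes a polynomial from variables and nonnegative constants by binary addition and multiplication gates. Its *size* is the number of gates. The model covers sum–product dynamic programming, including the exact counting algorithm mentioned above. Computation that does not touch the weights, such as finding a canonical vertex cover, is free.

For unrestricted algorithms we use the *Satisfiability Hypothesis* of Stearns and Hunt [1990] in the following form: for no $\epsilon>0$ can 3-SAT on formulas with $N$ literal occurrences be solved in time $2^{O(N^{1-\epsilon})}$. We avoid the stronger Exponential Time Hypothesis, which recently announced subexponential algorithms appear to contradict (e.g., arXiv:2612.51118).

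## 3 ENCODING CONFLICTS

We start with an intermediate structure that serves both kinds of lower bounds.

**Definition 1.** *A* wiring *consists of disjoint sets $L$ and $R$ of $m$* boxes *each and a set of* wires*. Every box has ports $1,\dots,b$. A wire joins a port of a box in $L$ to a port of a box in $R$, and no port is on two wires.*

*Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$ and a set $F\subseteq\Sigma^2$. A* labeling *$x$ gives each box $v$ a word $x_v\in\Sigma^b$. It has a* conflict *if $(x_u[i],x_v[j])\in F$ for some wire from port $i$ of $u\in L$ to port $j$ of $v\in R$.*

A *recognizer* for the wiring is a Boolean circuit of fan-in two that decides, given $(u,i,v,j)$ in binary, whether this tuple is a wire. In the next lemma, the number of vertices does not grow with the length of the words.

**Lemma 1.** *Suppose that $b=d_0\ell$ with $d_0|\Sigma|^\ell\le m$ and that a recognizer with $t$ gates is given. In polynomial time, one can construct*

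- *a set of $n_0=O(m+t)$ vertices that includes the boxes;*
- *an integer $k_0$ with $n_0/2\le k_0\le n_0$;*
- *for each box, an injective rule that turns a word into a parent set of size $d_0$;*
- *for each other vertex, a fixed parent set of size at most $2$.*

*For every labeling $x$, the resulting graph $G(x)$ is acyclic, and $\tau(G(x))\le k_0$ if and only if $x$ has a conflict.*

*Proof.* For each side $X\in\{L,R\}$, index $a\in\{1,\dots,d_0\}$, and $\omega\in\Sigma^\ell$, create a parentless *pointer* vertex $(X,a,\omega)$. Cut the word of a box $v\in X$ into blocks $x_v^1,\dots,x_v^{d_0}$ of length $\ell$, and let the parents of $v$ be the pointers $(X,a,x_v^a)$. Let $U$ be the set of boxes and pointers, and let $H(x)$ be the moralized graph of this DAG on $U$.

If port $i$ corresponds to position $p$ of block $a$, define

$$I(v,i,\sigma):=\{v\}\cup\{(X,a,\omega)\mid \omega[p]\ne\sigma\}.$$

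Pointers with the same index $a$ have no common child, and $v$ is adjacent to only one of them, namely $(X,a,x_v^a)$. Hence $I(v,i,\sigma)$ is independent in $H(x)$ if and only if $x_v[i]=\sigma$. Let $\mathcal I$ consist of the sets $I(u,i,\sigma)\cup I(v,j,\sigma')$ for which $(u,i,v,j)$ is a wire and $(\sigma,\sigma')\in F$. No edge of $H(x)$ joins the two sides, so

$$x\text{ has a conflict}\iff\text{some member of }\mathcal I\text{ is independent in }H(x).\tag{1}$$

Next, we describe $\mathcal I$ by a Boolean circuit with $O(m+t)$ gates. It reads $(u,i,\sigma,v,j,\sigma')$ in binary and accepts if the tuple defines a member of $\mathcal I$. It also outputs the indicator bits $y_w$, $w\in U$, of that member.

Acceptance takes $t+O(m)$ gates. The bits of the boxes come from binary decoders with $O(m)$ gates. For the pointers of one side, first compute $a$ and $p$ from the port number, and then compute the bits $e(p',\rho):=[p'=p\text{ and }\rho\ne\sigma]$. The condition $\omega[p]\ne\sigma$ equals $\bigvee_{p'}e(p',\omega[p'])$. By sharing prefixes of the words $\omega$, all these disjunctions take $O(|\Sigma|^\ell)$ gates in total. Decoding $a$ and using one conjunction per pointer takes $O(m)$ further gates.

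Introduce a variable for each input and gate, and require acceptance. This gives a 3-CNF formula with $\nu$ variables and $\mu$ clauses, where $\nu+\mu=O(m+t)$. The restrictions of its satisfying assignments to the variables $y_w$ are exactly the indicator vectors of the members of $\mathcal I$. By repeating literals, let every clause have three of them.

Now apply the textbook reduction to vertex cover [Garey and Johnson, 1979]. The graph $\Gamma$ has two adjacent literal vertices for each variable. It has a triangle for each clause, with the corners joined to the respective literals. A cover of size at most $\nu+2\mu$ contains exactly one literal of each variable, and the assignments arising in this way are exactly the satisfying ones.

Identify each $w\in U$ with the vertex of the literal $\neg y_w$. Then $w$ is outside the cover exactly when $y_w$ is true. By (1), the graph $\Gamma\cup H(x)$ has a cover of size at most $\nu+2\mu$ if and only if $x$ has a conflict.

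Finally, we produce the edges of $\Gamma$ by moralization. For each edge $e$ of $\Gamma$, add a vertex $z_e$ whose parents are the endpoints of $e$, and a vertex $z'_e$ whose only parent is $z_e$. The vertices of $\Gamma$ other than the boxes have no parents. The resulting graph $G(x)$ is acyclic.

Each $z'_e$ is a leaf of the moralized graph, so some minimum cover contains every $z_e$ and no $z'_e$. Deleting all vertices $z_e$ and $z'_e$ leaves $\Gamma\cup H(x)$. The claim thus holds with $k_0=|E(\Gamma)|+\nu+2\mu$ and $n_0=2|E(\Gamma)|+2\nu+3\mu$. □

## 4 MONOTONE COUNTING

We first record how the known approach depends on the indegree. We then show that no monotone circuit does essentially better.

### 4.1 UPPER BOUND

The following construction is a variant of the algorithm of Harviainen and Koivisto [2023].

**Lemma 2.** *$Z_{n,k,d}$ has a monotone circuit of size $(qn)^{O(k)}$.*

*Proof.* For a DAG $G$, let $K$ be the set of vertices that have a child, $D$ the DAG induced by $K$, and $T\subseteq K$ the set of parents of sinks.

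In $G_{\mathrm M}$, the sinks are pairwise nonadjacent and the neighbors of each sink form a clique. A maximum independent set that omits a sink therefore contains exactly one of its neighbors, and we may exchange the two. Thus some minimum cover avoids all sinks and contains $T$. Every edge of $G_{\mathrm M}$ that is not in $D_{\mathrm M}$ has an endpoint in $T$. Hence $\tau(G)$ is $|T|$ plus the vertex cover number of $D_{\mathrm M}-T$. In particular, the triple $(K,D,T)$ determines $\tau(G)$.

If $\tau(G)\le k$, then $|T|\le k$ and $|K|\le2k$. Indeed, each vertex of $K$ outside a cover has a child in the cover, and no vertex has two parents outside it. A vertex of $D$ has at most $\sum_{i\le d}\binom{2k}{i}\le q^2$ possible parent sets. Therefore at most $(n+1)^{2k}q^{4k}4^k$ triples occur.

The DAGs with a given triple are obtained from $D$ by giving the vertices of $V\setminus K$ parent sets whose union is $T$. We sum over these choices one vertex at a time, keeping the union so far as the state. This takes $O(2^kqn)$ gates per triple. □

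### 4.2 LOWER BOUND

Let the variables be split into $M\ge3$ groups. A polynomial is *set-multilinear* over a set $A$ of groups if each of its monomials is a product of one variable from each group in $A$. We identify such a polynomial with the function that maps a choice of variables to its coefficient. A partition $(A,B)$ of the groups is *balanced* if $|A|,|B|\ge M/3$.

The next decomposition is standard and goes back to Valiant [1980]. We include a proof of the form we need.

**Lemma 3.** *Let $P$ be set-multilinear over all $M$ groups and have a monotone circuit of size $s$. Then $P$ is a sum of at most $s$ products $gh$. In each product, $g$ and $h$ have nonnegative coefficients and are set-multilinear over the two parts of a balanced partition, which may depend on the product.*

*Proof.* We use induction on $s$, the case $P=0$ being trivial. Walk from the output, always moving to a nonzero input of the largest degree, until the degree is at most $2M/3$. A step reduces the degree by at most a factor of two. We therefore stop at a gate computing a polynomial $g$ with $M/3<\deg g\le2M/3$.

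Treating this gate as a new variable shows that $P=P_0+gh$. Here $h$ has nonnegative coefficients, and $P_0$ is computed by the circuit in which the gate is replaced by $0$. As nothing cancels, all monomials of $P_0$ and $gh$ occur in $P$. If $h\ne0$, every monomial of $g$ completes every monomial of $h$ to a monomial of $P$. So $g$ and $h$ are set-multilinear over complementary sets of groups, and the partition is balanced. Apply induction to $P_0$. □

We bound the products by discrepancy, a method used for monotone circuits by Raz and Yehudayoff [2011]. The closest earlier argument is that of Mengel and Vinall-Smeeth [2026]. As we do below, they test a disjunction against the parity of its terms. Their bound is exponential in the number of Boolean variables, and Lemma 1 is what makes such a bound superexponential in the number of vertices.

**Lemma 4.** *Let $2\le d\le k\le n/2$, with $k$ sufficiently large. Every monotone circuit for $Z_{n,k,d}$ has size $q^{\Omega(k)}$.*

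*Proof.* For every $m$, there is a bipartite multigraph with $m$ vertices on each side that is a union of three perfect matchings and has second largest eigenvalue at most $2\sqrt2$ [Marcus et al., 2018]. A partition $(A,B)$ of its vertices cuts at least $(3-2\sqrt2)|A||B|/(2m)$ of its $3m$ edges. For a balanced partition, this is at least a fraction $(3-2\sqrt2)\cdot4/27>1/40$ of them.

Let these vertices be the boxes, and let $b$ be a multiple of $3$. Join port $i$ of $u\in L$ to port $i$ of its partner in matching number $i\bmod 3$. There are $W=mb$ wires, and every balanced partition cuts at least $W/40$ of them. For $b\le m$, a recognizer with $O(m)$ gates is obtained by decoding the two boxes and testing each of the $3m$ edges. Take $\Sigma=\mathbb F_2^{160}$, and let $F$ consist of the pairs with inner product $1$.

Lemma 1 gives $n_0\le cm$ for an absolute constant $c$. Choose

$$m=\lfloor k/c\rfloor,\qquad d_0=\min\{d,\lfloor m/|\Sigma|^3\rfloor\}.$$

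Let $\ell$ be the largest multiple of $3$ with $d_0|\Sigma|^\ell\le m$, and set $b=d_0\ell$. Then $d_0=\Omega(d)$. Since $\ell\ge3$ and $\ell+3>\log_{|\Sigma|}(m/d)$, we also have $\ell=\Omega(\log(2k/d))$. Thus $W=\Omega(k\log q)$.

Add $k-k_0$ disjoint fixed edges to the construction of Lemma 1. It now has $n_0+2(k-k_0)\le2k$ vertices, and we add isolated vertices to reach $n$. In $Z_{n,k,d}$, keep the variables that correspond to words of boxes, set those of the fixed parent sets to $1$, and set all others to $0$. The result $P$ is set-multilinear over the boxes. Its coefficient $P(x)$ is $1$ if $x$ has a conflict and $0$ otherwise.

Let $x$ be uniformly random, and let $\chi(x)$ be $-1$ raised to the number of wires in conflict. The wires are independent. Each is free of conflict with probability at least $1/2$, and each contributes a factor of $2^{-160}$ to $\mathbb E[\chi]$. Therefore

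$$\big|\mathbb E[\chi P]\big|=\big|\mathbb E[\chi]-\Pr(\text{no conflict})\big|\ge2^{-W}-2^{-160W}\ge2^{-W-1}.\tag{2}$$

Consider a product $gh$ given by Lemma 3. The factors depend on disjoint sets of boxes and satisfy $0\le gh\le P\le1$. After rescaling, both take values in $[0,1]$.

Fix the symbols on all wires that the partition does not cut. The remaining symbols form independent uniform vectors $y,z\in\mathbb F_2^r$, one for each part, where $r\ge160W/40=4W$. Up to a fixed sign, $\chi=(-1)^{\langle y,z\rangle}$. This is a Hadamard matrix with spectral norm $2^{r/2}$. The conditional expectation of $\chi gh$ is thus at most $2^{-r/2}\le2^{-2W}$ in absolute value.

Averaging gives $|\mathbb E[\chi gh]|\le2^{-2W}$. By (2), there are at least $2^{W-1}=q^{\Omega(k)}$ products. □

The dependence on $n$ is forced already by stars.

**Lemma 5.** *Let $d\ge1$ and $n\ge k^4$, with $k$ sufficiently large. Every monotone circuit for $Z_{n,k,d}$ has size at least $n^{k/2}/2$.*

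*Proof.* By setting variables to $0$ and $1$, make $r=\lfloor n/2\rfloor$ vertices parentless and let each of the other $M=n-r$ vertices choose exactly one of them as its parent. The resulting polynomial $P$ is supported on the choices $x$ that use at most $k$ distinct parents.

Draw a uniformly random set $C$ of $k$ parentless vertices, and then a uniformly random $x\in C^M$. Fix a product $gh$ from Lemma 3. Call $x$ *full* if both parts of the partition use all of $C$. Two full choices in the support of $gh$ have the same set $C$. Otherwise, the first part of one and the second part of the other would form a choice in the support of $P$ with more than $k$ parents. Hence

$$\Pr\big((gh)(x)>0\big)\le\binom rk^{-1}+2k\,\mathrm e^{-n/(6k)}\le2n^{-k/2},$$

where we used $k/r\le3n^{-3/4}$ and $n/k\ge k\sqrt n$. Every outcome $x$ is in the support of some product, which proves the claim. □

We can now state our main result.

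**Theorem 6.** *For all $2\le d\le k\le n/2$, the smallest monotone circuit for $Z_{n,k,d}$ has size*

$$(qn)^{\Theta(k)}=2^{\Theta(k\log n+kd\log(2k/d))},$$

*with absolute implied constants. Without an indegree bound, the size is $2^{\Theta(k^2)}n^{\Theta(k)}$.*

*Proof.* The upper bound is Lemma 2. For the lower bound, first let $k$ be large. If $n<k^4$, then $qn\le q^5$ and Lemma 4 suffices. Otherwise, take the geometric mean of the bounds in Lemmas 4 and 5. If $k$ is bounded by a constant, so is $q$. It then suffices to note that the polynomial depends on at least $n$ variables and so needs at least $n-1$ gates. □

For $n=2k$, the bound is a constant power of the number of all DAGs of indegree at most $d$. It is $2^{\Theta(n\log n)}$ with two parents per vertex and $2^{\Theta(n^2)}$ in general. For any fixed $d$, the input has polynomial length and the bound is $n^{\Theta(dk)}$. Thus no single exponent $a$ gives monotone circuits of size $n^{ak}$ for all polynomial-length input families.

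## 5 UNRESTRICTED COUNTING

Subtraction could circumvent Theorem 6, for example through inclusion–exclusion over the covers. We show that a substantial gain would carry over to 3-SAT. At the cost of a constant factor in $N$, we assume that clauses have one to three literals and that each variable occurs at most three times, at most once per clause [Tovey, 1984].

### 5.1 GENERAL CASE HAS A QUADRATIC EXPONENT

We spread the formula over a square grid with side length $O(\sqrt N)$. Related compressions underlie the quadratic exponents known for list edge coloring [Kowalik and Socała, 2018] and crossword filling [Gourvès et al., 2021]. Here, the cells of the grid are potential moral edges.

**Theorem 7.** *Given a 3-CNF formula with $N$ literal occurrences, one can construct in time $2^{O(\sqrt N)}$ an integer $Q$ and an instance of $\mathcal V_k$-BNSC with $n=O(\sqrt N)$, $k=n-3$, and weights in $\{0,1\}$. The formula is satisfiable if and only if the answer to the instance is less than $Q$.*

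*Proof.* Let $t=\lceil\sqrt N\rceil$ and $r=9t$. A variable shares a clause with at most six others, so we can greedily color the variables with seven colors such that no clause repeats a color. Split the color classes into at most $t+7\le r$ *rows* of at most $t$ variables each.

A clause has a row in common with fewer than $9t$ other clauses. Hence we can greedily split the clauses into $r$ *columns* such that clauses in the same column have no row in common. Empty rows and columns are allowed. Place each literal occurrence in the cell given by the row of its variable and the column of its clause. No cell receives two occurrences.

The vertices are $a_i,c_i,u_i,v_i$ for $1\le i\le r$, and one more vertex $z$. The following parent sets have weight $1$, and all others have weight $0$:

- for $a_i$, the set $\{a_1,\dots,a_{i-1}\}$;
- for $c_j$, the set $\{c_1,\dots,c_{j-1}\}$;
- for $z$, the set $\{u_1,\dots,u_r,v_1,\dots,v_r\}$;
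- for $u_i$ and each truth assignment to row $i$, the set $\{a_i\}\cup\{c_j\mid\text{cell }(i,j)\text{ holds no false literal}\}$;
- for $v_j$ and each way to select one literal from every clause of column $j$, the set $\{c_j\}\cup\{a_i\mid\text{cell }(i,j)\text{ holds no selected literal}\}$.

A column has at most $r$ clauses, so a vertex has at most $3^r$ allowed parent sets. Every combination of them is acyclic. Let $Q$ be the number of combinations.

Let $B$ consist of all vertices $a_i$ and $c_j$. The only possible common children of $a_i$ and $c_j$ are $u_i$ and $v_j$. Thus $a_i$ and $c_j$ are nonadjacent in $G_{\mathrm M}$ exactly when cell $(i,j)$ holds a literal that is both selected and false. Consequently, the formula is satisfiable if and only if $B$ is a clique in $G_{\mathrm M}$ for some allowed DAG $G$.

If $B$ is a clique, then $V$ is the union of the two cliques $B$ and $V\setminus B$, and so $\tau(G)\ge n-2$. Otherwise, some set $\{a_i,c_j,z\}$ is independent and $\tau(G)\le n-3$. □

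**Corollary 8.** *Let $0<\epsilon\le1$. If $\mathcal V_k$-BNSC can be solved in time $2^{O(n^{2-\epsilon})}$, then 3-SAT can be solved in time $2^{O(N^{1-\epsilon/2})}$. In particular, the Satisfiability Hypothesis rules out time $2^{O(k^{2-\epsilon})}n^{O(k)}$.*

The reduction only asks whether $B$ is a clique, so it also applies to the most common structural constraint.

**Corollary 9.** *Under the Satisfiability Hypothesis, the total weight of the DAGs whose moralized graph has treewidth at most a given $w$ cannot be computed in time $2^{O(n^{2-\epsilon})}$ for any $\epsilon>0$.*

*Proof.* Delete $z$ and let $w=2r-2$. If $B$ is a clique, the treewidth is at least $2r-1$. Otherwise, take nonadjacent $a_i$ and $c_j$, and start a tree decomposition with the adjacent bags $B\setminus\{a_i\}$ and $B\setminus\{c_j\}$. The parent set of each vertex outside $B$ is a clique in $B$ and so lies in one of these bags. Attach to that bag a new one, consisting of the vertex and its parents. The new bag has at most $r+2\le2r-1$ elements, so the width is $w$. □

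In contrast, maximization under this constraint takes time $3^nn^{w+O(1)}$ [Korhonen and Parviainen, 2013].

The value $n-3$ in Theorem 7 is a sharp threshold.

**Theorem 10.** *For $k\ge n-2$, $\mathcal V_k$-BNSC can be solved with $3^nn^{O(1)}$ arithmetic operations.*

*Proof.* The total weight $Z(U)$ of all DAGs on a set $U\subseteq V$ can be computed within this bound [Tian and He, 2009]. For $k\ge n-1$, the answer is $Z(V)$.

For $k=n-2$, we must exclude the DAGs whose moralized graph is complete. A sink is adjacent only to its parents, so these are the DAGs in which some vertex has all other vertices as parents. By acyclicity, that vertex is unique. The answer is therefore

$$Z(V)-\sum_{v\in V}f_v(V\setminus\{v\})\,Z(V\setminus\{v\}).\qquad\square$$

### 5.2 BOUNDED INDEGREE

With indegree at most $n^\gamma$, all DAGs can be listed in time $2^{O(n^{1+\gamma}\log n)}$. We show that the exponent $1+\gamma$ is optimal by routing the formula through a fixed wiring.

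**Theorem 11.** *Fix $0<\gamma<1$ and $\epsilon>0$. Under the Satisfiability Hypothesis, $\mathcal V_k$-BNSC cannot be solved in time $2^{O(n^{1+\gamma-\epsilon})}$, even if the weights are in $\{0,1\}$ and all listed parent sets have size at most $n^\gamma$.*

*Proof.* Let $N$ be large, and let $h$ be the least integer with $2^h\ge4N$. Call the elements of $\{0,1\}^h$ *positions*. Four positions that agree outside the first two coordinates form a *quad*. Place the literal occurrences on distinct positions in two ways. In the first placement, the occurrences of each variable share a quad. In the second, those of each clause do. Let $\pi$ be a permutation of the positions that takes the first placement to the second.

Every permutation of $\{0,1\}^h$ can be written as $\pi_{2h-1}\circ\dots\circ\pi_1$, where the permutation $\pi_s$ changes at most the coordinate $j_s=\min\{s,2h-s\}$ [Beneš, 1965]. The decomposition can be found in time polynomial in $2^h$. Apply this to $\pi$.

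Let $p=2^\beta$ be the largest power of two not exceeding $N^{\gamma/(1+\gamma)}$. The boxes of *stage* $s$ are the subcubes with free coordinates $1,\dots,\beta-1$ and $\max\{\beta,j_s\}$. Each such box is a union of quads and is mapped to itself by $\pi_s$. Give it an input port and an output port for each of its $p$ positions.

For every position and every $s<2h-1$, wire its output port at stage $s$ to its input port at stage $s+1$. The odd stages form $L$, and the even stages form $R$. We pad $R$ with unwired boxes so that both sides have

$$m=h2^h/p=\Theta\big(N^{1/(1+\gamma)}\log N\big)$$

boxes. The wiring has a recognizer with $h^{O(1)}$ gates.

Let $\Sigma=\{0,1\}$, and let $F$ consist of the unequal pairs. A padding box allows only the zero word. A box of stage $s$ allows the words that satisfy the following conditions:

- for each of its positions $y$, the output bit at $\pi_s(y)$ equals the input bit at $y$;
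- if $s=1$, occurrences of the same variable in the first placement have equal input bits;
- if $s=2h-1$, the output bits, read as values of the variables, satisfy the clauses that the second placement puts in the box.

An allowed labeling without conflicts carries a truth assignment from the first placement to the second. Such a labeling therefore exists if and only if the formula is satisfiable.

Apply Lemma 1 with $\ell=1$ and $d_0=2p$. For large $N$, we have $4p\le m$ and $2p\le m^\gamma$. The instance thus has $n=\Theta(m)$ vertices and indegree at most $n^\gamma$. Give weight $1$ to the fixed parent sets and to those of the allowed words, and let $k=k_0$. The answer is less than the number of allowed labelings if and only if the formula is satisfiable.

The construction takes time $2^{O(p)}N^{O(1)}=2^{O(\sqrt N)}$. An algorithm as in the statement would hence solve 3-SAT in time $2^{O(N^{1-\epsilon'})}$ for some $\epsilon'>0$. □

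## 6 CONCLUDING REMARKS

Under the vertex cover constraint, drawing an exact sample from the posterior takes single-exponential expected time. Computing the normalizing constant by additions and multiplications takes $2^{\Theta(n^2)}$ operations in the worst case. Rejection is thus essential to the known sampler: no sum–product dynamic program of comparable size generates every DAG with exactly its own weight. Under the Satisfiability Hypothesis, other methods improve the exponent of counting by at most a factor of $n^{o(1)}$.

Several questions remain. The constants in our lower bounds are very small, so the results say little about networks of practical size. For constant indegree, we have a superexponential bound only in the monotone model. Can subtraction give time $2^{O(n)}$ when each vertex has at most two parents? Finally, our instances use arbitrary lists of parent sets, and we do not know whether the bounds persist for weights that factorize over the edges.
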